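\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\newcommand\rmd{\mathrm{d}}
\newcommand\bbi{\mathbb{I}}
\newcommand\bbk{\mathbb{K}}
\newcommand\bbr{\mathbb{R}}
\newcommand\bbs{\mathbb{S}}
\newcommand\bbu{\mathbb{U}}
\newcommand\bbv{\mathbb{V}}
\newcommand\bbx{\mathbb{X}}
\newcommand\bby{\mathbb{Y}}
\newcommand\calB{\mathcal{B}}
\newcommand\calF{\mathcal{F}}
\newcommand\calN{\mathcal{N}}
\newcommand\eps{\varepsilon}
\newcommand\beps{\bar{\varepsilon}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Continuity and stability in data-driven MPC:\\
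sharp rates under polyhedral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven model predictive control (DD-MPC) copes with noise of size $\beps$ by penalizing a coefficient vector and a slack variable, with weights of order $\beps^{\beta_\alpha}$ and $\beps^{-\beta_\sigma}$, where $\beta_\alpha,\beta_\sigma>0$.
Its optimal input is known to approach that of model-based MPC if $\beta_\alpha+\beta_\sigma<2$ and a constraint qualification holds.
In this paper, we determine the exact worst-case order of the input error for minimal linear systems with persistently exciting data and polyhedral constraints, without any constraint qualification.
Let $\nu=\min\{\beta_\alpha,\beta_\sigma,2-\beta_\alpha,2-\beta_\sigma\}$.
On bounded sets of feasible states, the error is of order $\beps^{\nu}$ if $\nu>0$, and it need not vanish otherwise.
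Thus, a linear bound is guaranteed exactly for $\beta_\alpha=\beta_\sigma=1$.
We then consider terminal equality constraints, a horizon of at least twice the system order $n$, and a setpoint in the interior of the constraints.
For any bounded set of feasible initial states and sufficiently small noise, the closed loop stays within $O(\beps^\nu)$ of the model-based one.
This holds for the one-step scheme if $\beta_\alpha+\beta_\sigma\leq2$, and for the $n$-step scheme without output constraints whenever $\nu>0$.
\end{abstract}

\section{Introduction}
By Willems' Fundamental Lemma~\cite{willems2005note}, the windows of one sufficiently rich experiment span all trajectories of a controllable linear time-invariant (LTI) system.
A Hankel matrix of measurements can therefore serve as the predictor in model predictive control (MPC)~\cite{rawlings2020model}, which leads to data-driven MPC (DD-MPC)~\cite{yang2015data,coulson2019deepc}.
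With noisy measurements, a slack variable is added, and both the slack and the coefficients multiplying the Hankel matrix are penalized.
Practical stability of such schemes was established in~\cite{berberich2021guarantees,bongard2022robust}, see~\cite{berberich2025overview} for a survey.

Building on~\cite{berberich2022linear}, Berberich, K\"ohler, M\"uller, and Allg\"ower~\cite{berberich2022inherent} reduced the stability analysis to a \emph{continuity} property.
They consider output noise bounded by $\beps$ and penalty weights of order $\beps^{\beta_\alpha}$ and $\beps^{-\beta_\sigma}$.
Their main result~\cite[Theorem~IV.1]{berberich2022inherent} bounds the distance between the optimal inputs of DD-MPC and model-based MPC by a $\mathcal{K}_\infty$ function of $\beps$.
It requires a compact input polytope, no output constraints, a linear independence constraint qualification (LICQ), and $\beta_\alpha+\beta_\sigma<2$.
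The function constructed in the proof has H\"older exponent at most $1/4$, and the relaxation of the LICQ is posed there as an open problem.
An LICQ is still assumed in the recent continuity analysis of DD-MPC with terminal ingredients in~\cite{yang2026unified}.

In this paper, we remove the LICQ and identify the exact modulus of continuity under polyhedral input and output constraints.
Let $a$ and $1/s$ be the two weights, and let $\eps$ bound the perturbation of the Hankel matrix.
We show that the input error is at most a constant multiple of
\begin{align*}
\Big(a+s+\frac{\eps^2}{a}+\frac{\eps^2}{s}\Big)\norm{\xi}
+\Big(1+\frac{\eps}{s}+\frac{\eps}{\sqrt{as}}\Big)\norm{\tilde\xi-\xi},
\end{align*}
provided that the first bracket is small.
Here, $\xi$ is any feasible extended state and $\tilde\xi$ is its measurement.
A single example shows that both brackets have the correct order.
For the weights of~\cite{berberich2022inherent}, continuity therefore holds for all systems exactly on the square $(\beta_\alpha,\beta_\sigma)\in(0,2)^2$.
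The bound is linear in $\beps$ only at its center, which is the scaling used in~\cite{bongard2022robust} and is excluded in~\cite{berberich2022inherent}.

We then study the closed loop under terminal equality constraints, for a horizon of at least twice the system order $n$ and an interior setpoint.
For this scheme, the non-local guarantees in~\cite{berberich2021guarantees,berberich2022inherent,berberich2025overview} require that $n$ inputs are applied per optimization.
Without output constraints, we extend stability of this $n$-step scheme to the whole square, and we show that it can fail outside.
For $\beta_\alpha+\beta_\sigma\leq2$, we also prove stability of the ordinary one-step scheme.
Both results hold for small noise on any bounded part of the feasible set, including its boundary.

Several other works are related.
The papers~\cite{klaedtke2023implicit,mattsson2024equivalence} eliminate the coefficient vector to expose the effect of the regularization, and we use this device in our example.
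In~\cite{sasfi2026soft}, a regularized projection built from noisy data is compared with the projection onto the true behavior, and~\cite{zhang2026fast} proves convergence of minimizers for growing penalties and fixed data.
Stability bounds for differently constructed controllers can be found in~\cite{wang2026tube,li2026deopc,bold2026exponential}.
They include an offset proportional to the noise~\cite{li2026deopc} and exponential stability with an inexact model~\cite{bold2026exponential}.
Our results concern the unmodified scheme of~\cite{berberich2022inherent}, for which we are not aware of earlier matching upper and lower bounds.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:nominal} recalls a sensitivity property of the noise-free problem, and Section~\ref{sec:robust} contains the main results.
Conclusions are drawn in Section~\ref{sec:conclusion}.

\subsubsection*{Notation}
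The integers from $i$ to $j$ form the set $\bbi_{[i,j]}$, and $u_{[i,j]}$ stacks $u_i,\dots,u_j$.
The Hankel matrix $H_L(u)$ of $\{u_k\}_{k=0}^{N-1}$ has the columns $u_{[j,j+L-1]}$, $j\in\bbi_{[0,N-L]}$.
We use $\norm{\cdot}$ for the Euclidean and the spectral norm, $\norm{v}_W^2=v^\top Wv$, and $H^\dagger$ for the Moore--Penrose inverse.
Polyhedra are closed and convex, but possibly unbounded.
In proofs, $X\lesssim Y$ means $X\leq cY$, where $c$ has the same dependencies as the constants in the statement being proved.

\section{Preliminaries}\label{sec:prelim}
The unknown plant is
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,
\end{align}
where $x_k\in\bbr^n$, $u_k\in\bbr^m$, $y_k\in\bbr^p$.
It is assumed to be controllable and observable throughout.
Let $\{u_k^\rmd,y_k^\rmd\}_{k=0}^{N-1}$ be a trajectory of~\eqref{eq:sys}, and let $L\geq n$ be the prediction horizon.
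\begin{assumption}\label{ass:pe}
The matrix $H_{L+2n}(u^\rmd)$ has full row rank, i.e., $u^\rmd$ is persistently exciting of order $L+2n$.
\end{assumption}
The extended state $\xi_t=(u_{[t-n,t-1]},y_{[t-n,t-1]})$ lies in the subspace $\bbs\subseteq\bbr^{(m+p)n}$ of trajectories of length $n$.
By observability, it determines $x_t$ linearly.
We split a sequence $\{u_k,y_k\}_{k=-n}^{L-1}$ into its past $\xi$ and its future $v=(u_{[0,L-1]},y_{[0,L-1]})$ and write it as $T\xi+Fv$, with coordinate embeddings $T$ and $F$.
Similarly, $E$ embeds $\bbr^{p(L+n)}$ as the output coordinates.
Let $\calB$ be the subspace of trajectories of~\eqref{eq:sys} of length $L+n$, and let
\begin{align*}
H\coloneqq\begin{bmatrix}H_{L+n}(u^\rmd)\\H_{L+n}(y^\rmd)\end{bmatrix}.
\end{align*}
In this notation, the Fundamental Lemma reads as follows.
\begin{theorem}{\normalfont\cite{willems2005note}}\label{thm:willems}
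Under Assumption~\ref{ass:pe}, $\operatorname{im}H=\calB$.
\end{theorem}

\section{Data-driven MPC with exact data}\label{sec:nominal}
For a weight $W\succ0$ and a constraint set $\bbv$, the nominal problem is
\begin{align}\label{eq:nominal}
\min_{v,\alpha}\ \norm{v}_W^2\quad\text{s.t.}\quad T\xi+Fv=H\alpha,\ \ v\in\bbv.
\end{align}
By Theorem~\ref{thm:willems}, this is the model-based MPC problem with feasible set $\calF(\xi)\coloneqq\{v\in\bbv\mid T\xi+Fv\in\calB\}$.
We define $\bbx\coloneqq\{\xi\mid\calF(\xi)\neq\emptyset\}\subseteq\bbs$.
For $\xi\in\bbx$, the optimal $v$ is denoted by $\bar v(\xi)$ and its input part by $\bar u(\xi)$.
\begin{assumption}\label{ass:poly}
The set $\bbv$ is a polyhedron with $0\in\bbv$.
\end{assumption}
The scheme of~\cite{berberich2022inherent} corresponds to $Q,R\succ0$ and
\begin{subequations}\label{eq:standard}
\begin{align}
\norm{v}_W^2&=\sum_{k=0}^{L-1}\norm{u_k}_R^2+\norm{y_k}_Q^2,\\\nonumber
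\bbv&=\{v\mid (u_k,y_k)\in\bbu\times\bby,\ k\in\bbi_{[0,L-1]},\\
&\qquad\quad\ (u_k,y_k)=0,\ k\in\bbi_{[L-n,L-1]}\}.
\end{align}
\end{subequations}
Problem~\eqref{eq:nominal} also covers quadratic terminal costs, polyhedral terminal sets, and schemes without terminal ingredients.

We embed~\eqref{eq:nominal} into a parametric family.
For $\theta$ in the convex set $\Theta\coloneqq\{z-Fv\mid z\in\calB,\,v\in\bbv\}$ and any vector $g$, let
\begin{align*}
\varphi(\theta,g)\coloneqq\arg\min\{\norm{v}_W^2+2g^\top v\mid v\in\bbv,\ \theta+Fv\in\calB\}.
\end{align*}
The following fact is classical~\cite{robinson1981some,klatte1995error}.
We include the argument to make clear that it needs no constraint qualification.
\begin{lemma}\label{lem:lipschitz}
Suppose Assumption~\ref{ass:poly} holds.
Then, there exists $\kappa>0$, depending only on $\calB$, $W$, and $\bbv$, such that
\begin{align*}
\norm{\varphi(\theta,g)-\varphi(\theta',g')}\leq\kappa(\norm{\theta-\theta'}+\norm{g-g'})
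\end{align*}
for all $\theta,\theta'\in\Theta$ and all $g,g'$.
\end{lemma}
\begin{proof}
The minimizer is unique and, since the constraints are affine, it is characterized by the Karush--Kuhn--Tucker (KKT) conditions.
Fix a subset of the inequalities, require them to be active, and set the multipliers of the others to zero.
The KKT conditions then define a polyhedron in $(\theta,g,v)$ and the multipliers.
By projection, the graph of $\varphi$ is a finite union of polyhedra.
A single-valued map with a convex graph is affine, so $\varphi$ is affine on each of finitely many polyhedra covering its convex domain.
These polyhedra cover any segment in the domain by finitely many closed intervals.
Hence, the largest Lipschitz constant of the pieces is valid globally.
\end{proof}
Since $\bar v(\xi)=\varphi(T\xi,0)$ and $\bar v(0)=0$, the map $\bar v$ is Lipschitz continuous on $\bbx$ and $\norm{\bar v(\xi)}\leq\kappa\norm{\xi}$.

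We say that the LICQ holds at $\xi$ if the rows of the equality constraints in~\eqref{eq:nominal} and of the inequalities active at $\bar v(\xi)$ are linearly independent.
In this case, every small perturbation of $T\xi$ can be compensated while keeping these inequalities active.
Therefore,
\begin{align}\label{eq:licq}
\text{LICQ at }\xi\ \Rightarrow\ T\xi\in\operatorname{int}\Theta\ \Rightarrow\ \xi\in\operatorname{int}\bbx.
\end{align}
Thus, the LICQ always fails on the boundary of $\bbx$.
Unless redundant rows are deleted, it fails everywhere for $p\geq2$, because $\dim\bbs=(m+1)n<(m+p)n$.

\section{Data-driven MPC with perturbed data}\label{sec:robust}
Suppose now that only perturbed versions $\tilde H$ and $\tilde\xi$ of $H$ and $\xi$ are known, where $\norm{\tilde H-H}\leq\eps$.
No structure is imposed on the perturbations, so the recorded inputs may be noisy as well.
For $a,s>0$, the robust DD-MPC problem is
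\begin{subequations}\label{eq:robust}
\begin{align}
\min_{v,\alpha,\sigma}\ &\norm{v}_W^2+a\norm{\alpha}^2+\frac{1}{s}\norm{\sigma}^2\\\label{eq:robust_hankel}
\text{s.t.}\ \ &T\tilde\xi+Fv+E\sigma=\tilde H\alpha,\quad v\in\bbv.
\end{align}
\end{subequations}
Its minimizer is denoted by $(\hat v,\hat\alpha,\hat\sigma)$, and $\hat u$ is the input part of $\hat v$.

By the \emph{setting of}~\cite{berberich2022inherent}, we mean that only the outputs are noisy, that each offline and online noise sample has norm at most $\beps$, and that
\begin{align}\label{eq:power}
a=\lambda_\alpha\beps^{\beta_\alpha},\quad s=\beps^{\beta_\sigma}/\lambda_\sigma
\end{align}
with fixed $\lambda_\alpha,\lambda_\sigma,\beta_\alpha,\beta_\sigma>0$.
In this setting, we take $\eps=\beps\sqrt{(L+n)(N-L-n+1)}$, which bounds both $\norm{\tilde H-H}$ and $\norm{\tilde\xi-\xi}$.

Section~\ref{subsec:upper} bounds the distance between the solutions of~\eqref{eq:nominal} and~\eqref{eq:robust}, Section~\ref{subsec:lower} provides matching lower bounds, and Section~\ref{subsec:loop} treats the closed loop.

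\subsection{Continuity of the optimal input}\label{subsec:upper}
Our bounds involve the quantities
\begin{align*}
\omega\coloneqq s+\frac{\eps^2}{a},\quad
\delta\coloneqq a+\omega+\frac{\eps^2}{s},\quad
\gamma\coloneqq1+\frac{\eps}{s}+\frac{\eps}{\sqrt{as}}.
\end{align*}
They satisfy the elementary inequalities
\begin{align}\label{eq:elementary}
4\eps\leq\delta,\quad\gamma\eps\leq2\delta,\quad\sqrt{\omega/s}\leq\gamma\leq3\sqrt{\delta/s}.
\end{align}
The following is the main result of the paper.
\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:pe} and~\ref{ass:poly} hold.
Then, there exist $c,\delta_0>0$, depending only on $\calB$, $W$, $\bbv$, and an upper bound on $\norm{H^\dagger}$, with the following property.
If $\delta\leq\delta_0$ and $\norm{\tilde H-H}\leq\eps$, then Problem~\eqref{eq:robust} has a unique minimizer for every $\tilde\xi\in\bbr^{(m+p)n}$, and for every $\xi\in\bbx$,
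\begin{align}\label{eq:main}
\norm{\hat v-\bar v(\xi)}&\leq c\big(\delta\norm{\xi}+\gamma\norm{\tilde\xi-\xi}\big),\\\label{eq:main_dist}
\dist(\hat v,\calF(\xi))&\leq c\sqrt{\omega}\Big(\sqrt\delta\,\norm{\xi}+\frac{\norm{\tilde\xi-\xi}}{\sqrt s}\Big).
\end{align}
\end{theorem}
The proof, given in the appendix, rests on three observations.
First, $\hat v$ solves the nominal problem exactly once the constraint is shifted and a linear term is added to the cost, so Lemma~\ref{lem:lipschitz} applies.
Second, for bounded $\xi$ and $\norm{\tilde\xi-\xi}\leq\eps$, the two penalties at the optimum are of order $\delta$, whereas~\cite{berberich2022inherent} bounds them by the total cost.
Third, the shift and the linear term are then of order $\delta$ as well.
This avoids passing from costs to minimizers by strong convexity, which loses a square root.
The term $s$ in $\delta$ is the familiar first-order error of the quadratic penalty method~\cite{bertsekas1982constrained}.

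The next result, also proved in the appendix, shows what the LICQ adds and what remains true for non-polyhedral constraints such as ellipsoidal terminal sets.
\begin{proposition}\label{prop:variants}
Suppose Assumption~\ref{ass:pe} holds.
Let $\bbk\subseteq\bbx$ be compact, $\xi\in\bbk$, $\norm{\tilde H-H}\leq\eps$, and $\norm{\tilde\xi-\xi}\leq\eps$.
Then, the following statements hold with $c,\delta_0>0$ independent of $a,s,\eps,\tilde H,\xi,\tilde\xi$.
\begin{itemize}
\item[(a)] Suppose Assumption~\ref{ass:poly} holds and the LICQ holds on $\bbk$.
If $a+\omega\leq\delta_0$, then $\norm{\hat v-\bar v(\xi)}\leq c(a+\omega)$.
\item[(b)] Let $\bbv\ni0$ be closed and convex.
Suppose that, for some $r_0>0$, each $\xi\in\bbk$ admits $v^{\mathrm s}\in\calF(\xi)$ with $\norm{v^{\mathrm s}}\leq1/r_0$ such that the ball of radius $r_0$ around $v^{\mathrm s}$ in $\operatorname{span}\bbv$ lies in $\bbv$.
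If $\delta\leq\delta_0$, then $\norm{\hat v-\bar v(\xi)}\leq c\sqrt\delta$.
\end{itemize}
\end{proposition}

\subsection{Sharpness of the bounds}\label{subsec:lower}
Consider the plant
\begin{align}\label{eq:example}
x_{k+1}=2x_k+u_k,\quad y_k=(x_k,0)\in\bbr^2,
\end{align}
together with~\eqref{eq:standard} for $L=3$, $Q=I$, $R=1$, $\bbu=[-6,6]$, and $\bby=\bbr^2$.
The data have length $N=13$, with $x_5^\rmd=1$, $u_4^\rmd=1$, $u_5^\rmd=-2$, and all other states and inputs equal to zero.
The first five columns of $H_5(u^\rmd)$ are linearly independent, so Assumption~\ref{ass:pe} holds.
While the input bounds are inactive, minimizing $(x_1-2x_0)^2+4x_1^2+x_1^2$ over $x_1$ gives
\begin{align}\label{eq:example_nominal}
\bar u=\big(-\tfrac53x_0,\,-\tfrac23x_0,\,0\big).
\end{align}
For the state $\xi^\star$ given by $u_{-1}=1$ and $y_{-1}=(1,0)$, we have $x_0=3$ and $\bar u=(-5,-2,0)$.
\begin{theorem}\label{thm:lower}
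Consider the above example with any $a,s,\eps>0$.
Each of the following statements holds for some offline output noise with $\norm{\tilde y_k^\rmd-y_k^\rmd}\leq2\eps$ and $\norm{\tilde H-H}\leq5\eps$.
\begin{itemize}
\item[(i)] For $\tilde\xi=\xi=\xi^\star$, we have $\norm{\hat u-\bar u}\geq\min\{\frac{\delta}{12},\frac1{100}\}$.
If the second output is deleted, then the LICQ holds at $\xi^\star$ and $\norm{\hat u-\bar u}\geq\min\{\frac{a+\omega}{8},\frac1{100}\}$.
\item[(ii)] If $\delta$ is below an absolute constant, then, for $\xi=0$, there are arbitrarily small $\tilde\xi\neq0$ with zero input part such that $\norm{\hat u-\bar u}\geq\frac{\gamma}{14}\norm{\tilde\xi-\xi}$.
\item[(iii)] Let $a,\eps\leq\frac1{2000}$ and $\max\{\frac{\eps^2}a,\frac{\eps^2}s\}\geq2000$.
Under the feedback $u_t=\hat u_0$ with exact online measurements, every trajectory with $u_{-1}=0$ and $x_0\neq0$ reaches $|x_t|>1$.
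\end{itemize}
\end{theorem}
\begin{proof}
For $\chi\in\{0,1\}$ and a unit vector $w\in\bbr^2$, let the noise be $(0,\chi\eps)$ at time $3$, $(0,-2\chi\eps)$ at time $4$, $\eps w$ at time $9$, and zero otherwise.
Each sample occurs at most four times in the Hankel matrix, so $\norm{\tilde H-H}^2\leq24\eps^2$.
Rename the ten coefficients as $x_k\coloneqq\alpha_{4-k}$, $k\in\bbi_{[-1,4]}$, and $z_k\coloneqq\alpha_{8-k}$, $k\in\bbi_{[-1,2]}$.
With $u_3\coloneqq x_4-2x_3$, the equality in~\eqref{eq:robust_hankel} becomes
\begin{align*}
u_k=x_{k+1}-2x_k,\quad y_k+\sigma_k=(x_k,\chi\eps u_{k+1})+\eps z_kw
\end{align*}
for $k\in\bbi_{[-1,2]}$.
The terminal constraint gives $x_3=2x_2$ and $y_2=0$.

Let $w=(1,0)$ and $\tilde y_{-1}=(y^{\mathrm p},0)$.
The minimum of $\sigma^2/s+az^2$ over scalars with $\sigma-\eps z=d$ equals $d^2/\omega$.
Minimizing over $\sigma$, $z$, $y_0$, $y_1$, and $x_4$ therefore leaves the cost
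\begin{align}\nonumber
\Phi={}&(1+b)u_0^2+(1+b')u_1^2+(q+a)(x_0^2+x_1^2)\\\label{eq:Phi}
&+ax_{-1}^2+(x_{-1}-y^{\mathrm p})^2/\omega+c_2x_2^2
\end{align}
in the variables $x_{-1},x_1,x_2$.
Here, $x_0=2x_{-1}+u_{-1}$, $c_2>0$, and
\begin{align*}
b=\frac{\chi\eps^2}{s},\quad b'=\frac{\chi\eps^2}{1+s},\quad q=\frac1{1+\omega}.
\end{align*}
\textbf{(i). Necessity of $\delta$:}
Let $\eta$ be the larger of the input errors for $\chi=0$ and $\chi=1$, and assume $\eta\leq1/100$.
Then, the input bounds are inactive, and stationarity of $\Phi$ gives
\begin{subequations}
\begin{align}\label{eq:stat1}
(1-x_{-1})/\omega&=ax_{-1}+2(q+a)x_0-4(1+b)u_0,\\\label{eq:stat2}
0&=(1+b)u_0-2(1+b')u_1+(q+a)x_1,\\\label{eq:stat3}
0&=(1+b')u_1+c_2x_2.
\end{align}
\end{subequations}
By~\eqref{eq:stat3}, $x_2>0$.
Moreover,
\begin{align*}
x_2+8(1-x_{-1})=2(u_0+5)+(u_1+2)\leq3\eta.
\end{align*}
Hence, $1-x_{-1}\leq3\eta/8$ and, in particular, $x_{-1},x_0>0$.
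Now~\eqref{eq:stat1} yields $1-x_{-1}\geq19\omega$.
It follows that $\omega\leq\eta$ and $x_2\leq3\eta$.
From $x_1=(x_2-u_1)/2$, we get $|x_1-1|\leq2\eta$ and $|qx_1-1|\leq3\eta$.
Thus,~\eqref{eq:stat2} implies
\begin{align*}
|ax_1+bu_0-2b'u_1|=|2u_1-u_0-qx_1|\leq6\eta.
\end{align*}
For $\chi=0$, this gives $a\leq7\eta$ and hence $\eps^2\leq a\omega\leq\eta$.
For $\chi=1$, it then gives $\eps^2/s\leq4\eta$.
Altogether, $\delta\leq12\eta$.

Deleting the second output leads to the case $\chi=0$, which on its own gave $a+\omega\leq8\eta$.
The LICQ then holds at $\xi^\star$, since no inequality is active and $u_{-1},y_{-1},u_2,y_2$ are linearly independent functionals of $\alpha$.\\
\textbf{(ii). Necessity of $\gamma$:}
Let $u_{-1}=0$, and let $|\tau|>0$ be so small that the input bounds are inactive in all of the following cases.
For $\tilde y_{-1}=(\tau,0)$, the measurement $\tilde\xi$ is itself a feasible state with $x_0=2\tau$.
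Theorem~\ref{thm:main}, applied at this state, and~\eqref{eq:example_nominal} give
\begin{align}\label{eq:gain_one}
|\hat u_0|\geq3|\tau|
\end{align}
for all $\chi$ and $w$, if $\delta\leq1$ is small enough.

Next, let $\chi=1$, $w=(1,0)$, and $\tilde y_{-1}=(0,\tau)$.
Up to a constant, the reduced cost is $\Phi-2\ell u_0$, where $\ell=\eps\tau/s$ and $\Phi$ is the quadratic form~\eqref{eq:Phi} with $y^{\mathrm p}=0$.
Its minimum equals $-\ell\hat u_0$.
On the line $x_{-1}=x_2=0$, we have $u_0=x_1$ and $\Phi\leq12x_1^2$, so the minimum is at most $-\ell^2/12$.
Thus, $|\hat u_0|\geq\eps|\tau|/(12s)$.

Finally, suppose $\vartheta\coloneqq\eps/\sqrt{as}\geq2$.
Let $\chi=0$ and $w=(\sqrt{1-\vartheta^{-2}},\vartheta^{-1})$.
After minimization over $\sigma_{-1}$ and $z_{-1}$, the measured output enters the cost only through
\begin{align*}
d^\top\Sigma^{-1}d=(\Sigma^{-1})_{11}\Big(d_1-\frac{\Sigma_{12}}{\Sigma_{22}}d_2\Big)^2+\frac{d_2^2}{\Sigma_{22}},
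\end{align*}
where $d=(x_{-1},0)-\tilde y_{-1}$ and $\Sigma=s(I+\vartheta^2ww^\top)$.
Hence, the measurements $(0,\tau)$ and $(-\tau\Sigma_{12}/\Sigma_{22},0)$ produce the same input.
Since $\Sigma_{12}/\Sigma_{22}=\vartheta w_1/2\geq\vartheta/3$, we obtain $|\hat u_0|\geq\vartheta|\tau|$ from~\eqref{eq:gain_one}.
For any value of $\vartheta$, one of the three cases thus has gain at least $\max\{3,\eps/(12s),\vartheta\}\geq\gamma/14$.\\
\textbf{(iii). Loss of stability:}
Let $\chi=1$ and $w=(1,0)$.
Suppose the closed loop satisfies $|u_{t-1}|\leq|x_{t-1}|/2$ and $|x_t|\leq1$.
Then, $|x_t|\geq\frac32|x_{t-1}|$.
We use two candidates whose coefficients $x_k$ follow the true dynamics from the true past state.
The predicted input $(0,-4x_t,0)$, continued by zero, costs at most $(32+10+1)x_t^2$.
The zero input costs at most $(21/\omega+342a)x_t^2$.
Since the optimal cost is at least $(1+b)\hat u_0^2$,
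\begin{align*}
u_t^2\leq\min\Big\{\frac{43}{1+\eps^2/s},\ \frac{21}{\omega}+342a\Big\}x_t^2\leq\frac{x_t^2}{4}.
\end{align*}
By induction, $|x_t|$ grows by a factor of at least $3/2$ per step until it exceeds one.
\end{proof}
Multiplying $\eps$ by a constant changes $\delta$, $\omega$, and $\gamma$ by bounded factors only.
Hence, neither coefficient in~\eqref{eq:main} can be improved by more than a constant, whatever the relation between $a$, $s$, and $\eps$.
For the weights~\eqref{eq:power}, we obtain the following sharp form of~\cite[Theorem~IV.1]{berberich2022inherent}.
\begin{corollary}\label{cor:exponents}
Suppose Assumptions~\ref{ass:pe} and~\ref{ass:poly} hold.
In the setting of~\cite{berberich2022inherent}, define
\begin{align*}
\nu\coloneqq\min\{\beta_\alpha,\ \beta_\sigma,\ 2-\beta_\alpha,\ 2-\beta_\sigma\}.
\end{align*}
If $\nu>0$, then, for any bounded $\bbk\subseteq\bbx$, there exist $c,\beps_{\max}>0$ such that
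\begin{align}\label{eq:rate}
\norm{\hat u-\bar u(\xi)}\leq c\,\beps^{\,\nu}\quad\text{for all }\xi\in\bbk,\ \beps\leq\beps_{\max}.
\end{align}
Conversely, for any $\nu$, the worst-case input error in the example at $\xi^\star$ is at least $c'\beps^{\,\max\{\nu,0\}}$ for some $c'>0$ and all $\beps\leq1$.
If $\bbk$ is compact and the LICQ holds on $\bbk$, then the same statements hold with $\min\{\beta_\alpha,\beta_\sigma,2-\beta_\alpha\}$ in place of $\nu$, using the example without its second output.
\end{corollary}
\begin{proof}
For $\beps\leq1$ and $\eps$ proportional to $\beps$, the ratio $\delta/\beps^{\,\nu}$ is bounded above and below by positive constants.
The same is true for $a+\omega$ with the second exponent.
Now apply Theorem~\ref{thm:main} with $\gamma\eps\leq2\delta$, Proposition~\ref{prop:variants}(a), and Theorem~\ref{thm:lower}(i) with $\eps=\beps/2$.
\end{proof}
If the inputs are confined to a compact set, then~\eqref{eq:rate} extends to all $\beps>0$ by enlarging $c$.
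Since the Lyapunov sublevel sets in~\cite{berberich2022inherent} are bounded subsets of $\bbx$, Corollary~\ref{cor:exponents} contains~\cite[Theorem~IV.1]{berberich2022inherent}.
The proof given there yields the exponent $\min\{\beta_\alpha/2,\beta_\sigma/2,(2-\beta_\alpha-\beta_\sigma)/4\}$, which is at most $\nu/2$ and never exceeds $1/4$.

We have $\nu=1$ if and only if $\beta_\alpha=\beta_\sigma=1$.
No method achieves a better rate, even with a known model.
Indeed, near $\xi^\star$, two states whose past outputs differ by $2\beps$ can produce the same measurement, while their first optimal inputs differ by $20\beps/3$ due to~\eqref{eq:example_nominal}.

Theorem~\ref{thm:main} also quantifies the role of the data.
Let $h$ be the smallest nonzero singular value of $H$.
Dividing $H$ and $\tilde H$ by $h$ and $a$ by $h^2$ leaves $\hat v$ unchanged.
For $a=h\eps$, $s=\eps/h$, and small $\eps/h>0$, we therefore get
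\begin{align*}
\norm{\hat v-\bar v(\xi)}\leq c\Big(\frac{4\eps}{h}\norm{\xi}+3\norm{\tilde\xi-\xi}\Big),
\end{align*}
where $c$ does not depend on the experiment or its length.

\subsection{Closed-loop stability}\label{subsec:loop}
Fix $M\in\bbi_{[1,n]}$.
At each time $t=iM$, the $M$-step scheme solves~\eqref{eq:robust} with the measurement $\tilde\xi=\xi_{iM}+e_i$ and applies the first $M$ inputs of $\hat u$.
We compare its trajectory with the trajectory $\xi_t^\circ$ of the $M$-step scheme based on~\eqref{eq:nominal}, where $\xi_0^\circ=\xi_0$.
\begin{assumption}\label{ass:loop}
The cost and constraints are given by~\eqref{eq:standard} with $L\geq2n$, and $\bbu$, $\bby$ are polyhedra containing the origin in their interiors.
\end{assumption}
Nominal robustness of linear MPC with convex constraints inside the feasible set goes back to~\cite{grimm2004examples}.
The difficulty here is that the true state may leave $\bbx$, where the nominal input is undefined.
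We handle this by applying Theorem~\ref{thm:main} at a nearby feasible state, whose distance is controlled by~\eqref{eq:main_dist}.
\begin{theorem}\label{thm:loop}
Suppose Assumptions~\ref{ass:pe} and~\ref{ass:loop} hold, and let $\bar\xi,\bar c>0$.
Then, there exist $c,\delta_1>0$ and $\lambda\in(0,1)$ with the following property.
Let $\delta\leq\delta_1$, $\norm{\tilde H-H}\leq\eps$, and $\norm{e_i}\leq\eps$ for all $i$, and suppose that
\begin{center}
(a) $\eps^2\leq\bar c\,as$,\quad or\quad (b) $M=n$ and $\bby=\bbr^p$.
\end{center}
Then, for all $\xi_0\in\bbx$ with $\norm{\xi_0}\leq\bar\xi$ and all $i\geq0$, Problem~\eqref{eq:robust} is feasible at time $iM$, $\norm{\xi_{iM}^\circ}\leq c\lambda^i\norm{\xi_0}$, and
\begin{align}\label{eq:loop}
\norm{\xi_{iM}-\xi_{iM}^\circ}\leq c\delta\lambda^i\norm{\xi_0}+c\gamma\sum_{j=0}^{i-1}\lambda^{i-j}\norm{e_j}.
\end{align}
\end{theorem}
\begin{proof}
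Feasibility follows from Theorem~\ref{thm:main}.
In this proof, we write $\xi_i$ and $\xi_i^\circ$ for the states at time $iM$.
For $\xi\in\bbs$, let $f(\xi,v)\in\bbs$ be the extended state reached by applying the first $M$ inputs of $v$.
The map $f$ is linear.\\
\textbf{(i). Nominal closed loop:}
Let $v\in\calF(\xi)$.
By observability, the terminal constraint forces the predicted state to vanish from step $L-n$ on.
Shifting $v$ by $M$ steps and appending zeros thus gives an element of $\calF(f(\xi,v))$, so that
\begin{align}\label{eq:shift}
v\in\calF(\xi)\ \Rightarrow\ f(\xi,v)\in\bbx.
\end{align}
With this standard candidate~\cite{rawlings2020model}, the nominal stage costs from time $iM$ on sum to at most $\norm{\bar v(\xi_i^\circ)}_W^2\lesssim\norm{\xi_i^\circ}^2$.
Each sample occurs in at most $n$ extended states.
Hence, $\sum_{j\geq i}\norm{\xi_j^\circ}^2\leq c_0\norm{\xi_i^\circ}^2$ for some $c_0>1$.
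These tail sums contract by the factor $1-1/c_0$, which gives $\norm{\xi_i^\circ}^2\leq c_0(1-1/c_0)^i\norm{\xi_0}^2$.

Without the sets $\bbu$ and $\bby$, Problem~\eqref{eq:nominal} is feasible on all of $\bbs$ by controllability and $L\geq2n$.
Its optimal $v$ is linear in $\xi$ and satisfies the omitted constraints for small $\xi$.
Thus, $f(\xi,\bar v(\xi))=A_{\mathrm{cl}}\xi$ near the origin of $\bbs$, and $A_{\mathrm{cl}}$ is Schur by the above decay.
Choose a norm $|\cdot|$ on $\bbs$ in which $A_{\mathrm{cl}}$ has gain at most $\lambda_0<1$, and a ball $\calN=\{\xi\in\bbs\mid|\xi|\leq r_0\}\subseteq\bbx$ on which the nominal loop is linear.
Fix $\lambda<1$ larger than $\lambda_0$ and $\sqrt{1-1/c_0}$.
Fix also $i_0$ such that $|\xi_{i_0}^\circ|\leq r_0/2$ for all admissible $\xi_0$.\\
\textbf{(ii). Transient phase:}
We show by induction that, for $i\leq i_0$ and small $\delta_1$, there exists $\zeta_i\in\bbx$ such that
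\begin{align}\label{eq:induction}
\norm{\xi_i-\zeta_i}\lesssim\sqrt{s\delta},\qquad\norm{\xi_i-\xi_i^\circ}\lesssim\delta.
\end{align}
The constants may grow with $i$, which is harmless because $i_0$ is fixed.
For $i=0$, take $\zeta_0=\xi_0$.
Suppose~\eqref{eq:induction} holds for some $i<i_0$.
Since $\eps\leq\sqrt{s\delta}\leq\delta$, we have $\norm{\zeta_i}\lesssim1$, $\norm{\zeta_i-\xi_i^\circ}\lesssim\delta$, and $\norm{\xi_i+e_i-\zeta_i}\lesssim\sqrt{s\delta}$.
Apply Theorem~\ref{thm:main} with $\xi=\zeta_i$ and $\tilde\xi=\xi_i+e_i$.
By~\eqref{eq:elementary}, $\gamma\sqrt{s\delta}\leq3\delta$, so there exists $v'\in\calF(\zeta_i)$ with
\begin{align*}
\norm{\hat v-\bar v(\zeta_i)}\lesssim\delta,\qquad\norm{\hat v-v'}\lesssim\sqrt{\omega\delta}.
\end{align*}
The first bound and Lipschitz continuity of $\bar v$ give $\norm{\xi_{i+1}-\xi_{i+1}^\circ}\lesssim\delta$.
By the second bound, $s\leq\omega$, and~\eqref{eq:shift}, the state $\zeta'\coloneqq f(\zeta_i,v')$ satisfies
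\begin{align*}
\zeta'\in\bbx,\qquad\norm{\xi_{i+1}-\zeta'}\lesssim\sqrt{\omega\delta}\leq\delta.
\end{align*}
In case (a), $\omega\leq(1+\bar c)s$, and we take $\zeta_{i+1}=\zeta'$.

In case (b), we use the deadbeat argument of~\cite[Proposition~IV.1]{berberich2022inherent}.
The shifted input of $v'$ steers the state belonging to $\zeta'$ to zero in $L-2n$ steps.
Applied from $\xi_{i+1}$, it leads to a state of norm $\lesssim\delta$.
By controllability, $n$ further inputs of norm $\lesssim\delta$ steer this state to zero, and they lie in $\bbu$ if $\delta_1$ is small.
Hence, $\xi_{i+1}\in\bbx$, and we take $\zeta_{i+1}=\xi_{i+1}$.\\
\textbf{(iii). Local phase:}
If $\xi_i\in\calN$, then~\eqref{eq:main} gives
\begin{align*}
|\xi_{i+1}-A_{\mathrm{cl}}\xi_i|\leq c_1(\delta|\xi_i|+\gamma\norm{e_i})
\end{align*}
for some $c_1>0$.
Since $\gamma\norm{e_i}\leq2\delta$, we can choose $\delta_1$ so small that $\calN$ is invariant and $\lambda_0+c_1\delta_1\leq\lambda$.
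If $\xi_k,\xi_k^\circ\in\calN$, then, for $i\geq k$,
\begin{align*}
|\xi_{i+1}-\xi_{i+1}^\circ|\leq\lambda|\xi_i-\xi_i^\circ|+c_1\delta\lambda_0^{i-k}|\xi_k^\circ|+c_1\gamma\norm{e_i}.
\end{align*}
Iterating this inequality yields
\begin{align*}
|\xi_i-\xi_i^\circ|\leq{}&\lambda^{i-k}\Big(|\xi_k-\xi_k^\circ|+\frac{c_1\delta|\xi_k^\circ|}{\lambda-\lambda_0}\Big)\\
&+c_1\gamma\sum_{j=k}^{i-1}\lambda^{i-1-j}\norm{e_j}.
\end{align*}
For $\xi_0\in\calN$, this proves~\eqref{eq:loop} with $k=0$.
Otherwise, $1\lesssim\norm{\xi_0}$, so~\eqref{eq:induction} proves~\eqref{eq:loop} for $i\leq i_0$.
It also shows $\xi_{i_0}\in\calN$ for small $\delta_1$, and the choice $k=i_0$ completes the proof.
\end{proof}
\begin{corollary}\label{cor:loop}
Suppose Assumptions~\ref{ass:pe} and~\ref{ass:loop} hold in the setting of~\cite{berberich2022inherent}.
Let either $\beta_\alpha+\beta_\sigma\leq2$ and $M\in\bbi_{[1,n]}$, or $\nu>0$, $M=n$, and $\bby=\bbr^p$.
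Then, for any bounded $\bbk\subseteq\bbx$, there exist $c,\beps_{\max}>0$ and $\lambda\in(0,1)$ such that
\begin{align}\nonumber
\norm{\xi_{iM}-\xi_{iM}^\circ}&\leq c\,\beps^{\,\nu},\\\label{eq:practical}
\norm{\xi_{iM}}&\leq c\lambda^i\norm{\xi_0}+c\,\beps^{\,\nu}
\end{align}
for all $\xi_0\in\bbk$, $\beps\leq\beps_{\max}$, and $i\geq0$.
If $\nu\leq0$, then there exist $\lambda_\alpha,\lambda_\sigma>0$ for which the example~\eqref{eq:example} admits no bound of the form~\eqref{eq:practical} near the origin with an offset that vanishes as $\beps\to0$.
\end{corollary}
\begin{proof}
If $\beta_\alpha+\beta_\sigma\leq2$, then $\nu>0$ and $\eps^2/(as)$ is bounded for $\beps\leq1$.
Thus, Theorem~\ref{thm:loop} applies in both cases, and $\gamma\eps\leq2\delta\lesssim\beps^{\,\nu}$ gives the bounds.
If $\beta_\alpha\geq2$, take $\lambda_\alpha$ small, and if $\beta_\sigma\geq2$, take $\lambda_\sigma$ large.
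Then, Theorem~\ref{thm:lower}(iii) with $\eps=\beps/2$ applies for all small $\beps$.
\end{proof}
Since $M\leq n$, the states $\xi_{iM}$ contain all closed-loop inputs and outputs.
The input constraints are satisfied exactly, and the output constraints are violated by at most a constant multiple of $\delta$.
Moreover,~\eqref{eq:loop} separates the two sources of noise.
The offline noise creates no offset by itself, so the state converges to the origin whenever $e_i\to0$.
For $\beta_\alpha=\beta_\sigma=1$, the gain $\gamma$ is bounded, and the one-step scheme reproduces the entire model-based closed loop up to an error linear in $\beps$.

Some limitations remain.
As in~\cite{berberich2022inherent}, the constants depend on the unknown plant.
For $M<n$, $\nu>0$, and $\beta_\alpha+\beta_\sigma>2$, our argument gives~\eqref{eq:loop} only for $\xi_0\in\calN$.
Further, we do not claim that the square root in Proposition~\ref{prop:variants}(b) is optimal.

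\section{Conclusion}\label{sec:conclusion}
For LTI systems with polyhedral constraints and small noise, we determined up to constants how far the input of regularized DD-MPC can be from that of model-based MPC.
No constraint qualification is needed.
Continuity holds for all such systems exactly when both regularization exponents lie in $(0,2)$, and the rate is linear exactly when both equal one.
With terminal equality constraints, an interior setpoint, and $L\geq2n$, the same rate carries over to the closed loop on bounded sets of feasible initial states.
This holds for the $n$-step scheme without output constraints, and for the one-step scheme if the exponents sum to at most two.

\begin{thebibliography}{99}

\bibitem{willems2005note}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Contr. Lett.}, vol.~54, pp. 325--329, 2005.

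\bibitem{rawlings2020model}
J.~B. Rawlings, D.~Q. Mayne, and M.~M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}. Nob Hill Pub, 2020.

\bibitem{yang2015data}
H.~Yang and S.~Li, ``A data-driven predictive controller design based on reduced Hankel matrix,'' in \emph{Proc. Asian Control Conf.}, 2015, pp. 1--7.

\bibitem{coulson2019deepc}
J.~Coulson, J.~Lygeros, and F.~D\"orfler, ``Data-enabled predictive control: in the shallows of the DeePC,'' in \emph{Proc. European Control Conf.}, 2019, pp. 307--312.

\bibitem{berberich2021guarantees}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Trans. Automat. Control}, vol.~66, no.~4, pp. 1702--1717, 2021.

\bibitem{bongard2022robust}
J.~Bongard, J.~Berberich, J.~K\"ohler, and F.~Allg\"ower, ``Robust stability analysis of a simple data-driven model predictive control approach,'' \emph{IEEE Trans. Automat. Control}, 2022, doi: 10.1109/TAC.2022.3163110.

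\bibitem{berberich2025overview}
J.~Berberich and F.~Allg\"ower, ``An overview of systems-theoretic guarantees in data-driven model predictive control,'' \emph{arXiv:2406.04130}, 2024.

\bibitem{berberich2022linear}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Linear tracking MPC for nonlinear systems part II: the data-driven case,'' \emph{IEEE Trans. Automat. Control}, 2022, doi: 10.1109/TAC.2022.3166851.

\bibitem{berberich2022inherent}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Stability in data-driven MPC: an inherent robustness perspective,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022, arXiv:2205.11859.

\bibitem{yang2026unified}
Z.~Yang, N.~Bai, P.~Wang, and L.~Shi, ``A unified framework for robust data-driven model predictive control with terminal ingredients,'' \emph{arXiv:2610.04900}, 2026.

\bibitem{klaedtke2023implicit}
M.~Kl\"adtke and M.~Schulze~Darup, ``Implicit predictors in regularized data-driven predictive control,'' \emph{arXiv:2307.10750}, 2023.

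\bibitem{mattsson2024equivalence}
P.~Mattsson, F.~Bonassi, V.~Breschi, and T.~B. Sch\"on, ``On the equivalence of direct and indirect data-driven predictive control approaches,'' \emph{arXiv:2403.05860}, 2024.

\bibitem{sasfi2026soft}
A.~Sasfi, J.~Eising, and F.~D\"orfler, ``Soft projections for robust data-driven control,'' \emph{arXiv:2604.00900}, 2026.

\bibitem{zhang2026fast}
T.~Zhang, J.~Drgona, M.~Sader, D.~Liu, and L.~Wu, ``Fast-DeePC: fast data-enabled predictive control using soft-constrained scheme,'' \emph{arXiv:2610.12902}, 2026.

\bibitem{wang2026tube}
C.~Wang and D.~Angeli, ``Tube-based robust data-driven predictive control for linear time-invariant systems,'' \emph{arXiv:2604.15252}, 2026.

\bibitem{li2026deopc}
J.~Li, D.~Shi, and L.~Shi, ``DeoPC: data-enabled output-feedback predictive control for state regulation,'' \emph{arXiv:2611.25465}, 2026.

\bibitem{bold2026exponential}
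L.~Bold, I.~Schimperna, K.~Worthmann, and J.~K\"ohler, ``Exponential stability of data-driven nonlinear MPC based on input/output models,'' \emph{arXiv:2603.16808}, 2026.

\bibitem{robinson1981some}
S.~M. Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Math. Programming Study}, vol.~14, pp. 206--214, 1981.

\bibitem{klatte1995error}
D.~Klatte and G.~Thiere, ``Error bounds for solutions of linear equations and inequalities,'' \emph{Z. Oper. Res.}, vol.~41, pp. 191--214, 1995.

\bibitem{bertsekas1982constrained}
D.~P. Bertsekas, \emph{Constrained Optimization and Lagrange Multiplier Methods}. Academic Press, 1982.

\bibitem{grimm2004examples}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Examples when nonlinear model predictive control is nonrobust,'' \emph{Automatica}, vol.~40, no.~10, pp. 1729--1738, 2004.

\bibitem{robinson1975application}
S.~M. Robinson, ``An application of error bounds for convex programming in a linear space,'' \emph{SIAM J. Control}, vol.~13, pp. 271--273, 1975.

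\end{thebibliography}

\section*{Appendix A: Proof of Theorem~\ref{thm:main}}
\begin{proof}
We take $\delta_0\leq1$ and abbreviate $\Delta=\tilde H-H$, $e=\tilde\xi-\xi$, $\bar v=\bar v(\xi)$, and
\begin{align*}
\Lambda\coloneqq\sqrt\delta\,\norm{\xi}+\norm{e}/\sqrt s.
\end{align*}
\textbf{(i). Reduction to the nominal family}\\
\textbf{(i).a Existence of the minimizer}\\
Let $P$ map an input-output sequence to the trajectory with the same input and zero initial state.
Then, $P$ has range in $\calB$, and $P-ES_0=I$ for a matrix $S_0$ depending only on $\calB$.
With $G_0\coloneqq H^\dagger P$, Theorem~\ref{thm:willems} gives $\tilde HG_0-ES_0=I+\Delta G_0$.
Since $\eps\leq\delta_0/4$, we have $\norm{\Delta G_0}\leq1/2$ for small $\delta_0$.
Multiplying by $(I+\Delta G_0)^{-1}$ from the right, we obtain matrices $G$, $S$ with
\begin{align}\label{eq:right_inverse}
\tilde HG-ES=I,\qquad\norm{G}+\norm{S}\lesssim1.
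\end{align}
Hence, the equality in~\eqref{eq:robust_hankel} can be solved for $(\alpha,\sigma)$ given any $\tilde\xi$ and $v$.
The cost is strongly convex in all variables, so a unique minimizer exists.
Define
\begin{align*}
\rho^2\coloneqq a\norm{\hat\alpha}^2+\norm{\hat\sigma}^2/s,\qquad r\coloneqq Te+E\hat\sigma-\Delta\hat\alpha,
\end{align*}
with $\rho\geq0$.
By~\eqref{eq:robust_hankel} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:residual}
T\xi+r+F\hat v=H\hat\alpha\in\calB,\qquad\norm{r}\leq\norm{e}+\sqrt\omega\,\rho.
\end{align}
\textbf{(i).b Optimality conditions}\\
All constraints are affine, so there exists a multiplier $\mu$ with
\begin{subequations}\label{eq:kkt}
\begin{align}\label{eq:kkt1}
&a\hat\alpha=\tilde H^\top\mu,\qquad\hat\sigma=-sE^\top\mu,\\\label{eq:kkt2}
&\ip{W\hat v+F^\top\mu}{v-\hat v}\geq0\quad\text{for all }v\in\bbv.
\end{align}
\end{subequations}
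Let $\Pi=(H^\dagger)^\top H^\top$ be the orthogonal projector onto $\calB$, and let $g\coloneqq F^\top\Pi\mu$.
If $v\in\bbv$ satisfies $T\xi+r+Fv\in\calB$, then $F(v-\hat v)\in\calB$ by~\eqref{eq:residual}.
For such $v$,~\eqref{eq:kkt2} reads $\ip{W\hat v+g}{v-\hat v}\geq0$.
This proves
\begin{align*}
\hat v=\varphi(T\xi+r,g).
\end{align*}
Since $\bar v=\varphi(T\xi,0)$ and $\varphi(T\xi,g)\in\calF(\xi)$, Lemma~\ref{lem:lipschitz} yields
\begin{align}\label{eq:by_lemma1}
\norm{\hat v-\bar v}&\leq\kappa(\norm{r}+\norm{g}),\\\label{eq:by_lemma2}
\dist(\hat v,\calF(\xi))&\leq\kappa\norm{r}.
\end{align}
\textbf{(ii). Bound on the penalties and proof of~\eqref{eq:main_dist}}\\
Let $\bar\alpha=H^\dagger(T\xi+F\bar v)$ and $d=Te-\Delta\bar\alpha$.
From $\norm{\bar v}\leq\kappa\norm{\xi}$, we get $\norm{\bar\alpha}\lesssim\norm{\xi}$ and $\norm{d}\lesssim\norm{e}+\eps\norm{\xi}$.
The triple $(\bar v,\bar\alpha+Gd,Sd)$ is feasible for~\eqref{eq:robust}, because
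\begin{align*}
\tilde H(\bar\alpha+Gd)-ESd=\tilde H\bar\alpha+d=T\tilde\xi+F\bar v.
\end{align*}
Since $a\leq1\leq1/s$, its penalties are $\lesssim a\norm{\xi}^2+\norm{d}^2/s\lesssim\Lambda^2$.
Optimality of $(\hat v,\hat\alpha,\hat\sigma)$ thus gives
\begin{align}\label{eq:compare}
\norm{\hat v-\bar v}_W^2+2\ip{W\bar v}{\hat v-\bar v}+\rho^2\lesssim\Lambda^2.
\end{align}
For any $v'\in\calF(\xi)$, optimality of $\bar v$ implies $\ip{W\bar v}{v'-\bar v}\geq0$.
Choosing $v'$ closest to $\hat v$, we find
\begin{align}\label{eq:first_order}
\ip{W\bar v}{\hat v-\bar v}\geq-\norm{W\bar v}\dist(\hat v,\calF(\xi)).
\end{align}
Combining~\eqref{eq:residual} and~\eqref{eq:by_lemma2}--\eqref{eq:first_order} leads to
\begin{align*}
\rho^2\lesssim\Lambda^2+\norm{\xi}\norm{e}+\sqrt\omega\,\norm{\xi}\rho\lesssim\Lambda^2+\Lambda\rho,
\end{align*}
where we used $\sqrt s\norm{\xi}\leq\sqrt\omega\norm{\xi}\leq\Lambda$ and $\norm{e}\leq\sqrt s\Lambda$.
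Therefore,
\begin{align}\label{eq:rho}
\rho\lesssim\Lambda,\qquad\norm{r}\lesssim\sqrt\omega\,\Lambda\leq\delta\norm{\xi}+\gamma\norm{e}.
\end{align}
Together with~\eqref{eq:by_lemma2}, this proves~\eqref{eq:main_dist}.\\
\textbf{(iii). Bound on $g$ and proof of~\eqref{eq:main}}\\
By~\eqref{eq:kkt1}, $\Pi\mu=(H^\dagger)^\top(a\hat\alpha-\Delta^\top\mu)$.
Using $(H^\dagger)^\top=(H^\dagger)^\top H^\dagger H$ and~\eqref{eq:residual}, we infer
\begin{align}\label{eq:g}
\norm{g}&\lesssim a\norm{H\hat\alpha}+\eps\norm{\mu},\\\label{eq:Halpha}
\norm{H\hat\alpha}&\lesssim\norm{\xi}+\norm{r}+\norm{\hat v-\bar v}.
\end{align}
Further,~\eqref{eq:right_inverse} and~\eqref{eq:kkt1} give $\mu=aG^\top\hat\alpha+S^\top\hat\sigma/s$.
Hence, $\norm{\mu}\lesssim\rho/\sqrt s$ and, by~\eqref{eq:rho},
\begin{align*}
\eps\norm{\mu}\lesssim\frac{\eps}{\sqrt s}\Lambda\leq\delta\norm{\xi}+\frac{\eps}{s}\norm{e}.
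\end{align*}
Inserting these estimates and~\eqref{eq:rho} into~\eqref{eq:by_lemma1}, we arrive at
\begin{align*}
\norm{\hat v-\bar v}\lesssim\delta\norm{\xi}+\gamma\norm{e}+a\norm{\hat v-\bar v}.
\end{align*}
Since $a\leq\delta_0$, the last term can be absorbed into the left-hand side if $\delta_0$ is small, which proves~\eqref{eq:main}.
\end{proof}

\section*{Appendix B: Proof of Proposition~\ref{prop:variants}}
\begin{proof}
We keep the notation of Appendix~A.\\
\textbf{(a). Polyhedral constraints with LICQ}\\
Since $2\eps\leq a+\omega\leq\delta_0$, Part~(i) of Appendix~A applies, and so do~\eqref{eq:g} and~\eqref{eq:Halpha}.
We first show $\norm{\mu}\lesssim1$.
By~\eqref{eq:licq} and compactness, there exists $r_0>0$ such that $\Theta$ contains the closed ball of radius $r_0$ around $T\xi$ for all $\xi\in\bbk$.
For $\mu\neq0$, set
\begin{align*}
\theta=T\xi+r_0\frac{\mu}{\norm{\mu}},\quad v'=\varphi(\theta,0),\quad\alpha'=H^\dagger(\theta+Fv').
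\end{align*}
Then, $\norm{v'}+\norm{\alpha'}\lesssim1$ and
\begin{align*}
F(v'-\hat v)=\tilde H(\alpha'-\hat\alpha)+E\hat\sigma+Te-\Delta\alpha'-r_0\frac{\mu}{\norm{\mu}}.
\end{align*}
For small $\delta_0$, we have $\norm{Te-\Delta\alpha'}\leq r_0/2$.
Thus,~\eqref{eq:kkt} with $v=v'$ gives
\begin{align*}
\frac{r_0}{2}\norm{\mu}&\leq\ip{W\hat v}{v'-\hat v}+a\ip{\hat\alpha}{\alpha'-\hat\alpha}\\
&\leq\tfrac14\big(\norm{v'}_W^2+a\norm{\alpha'}^2\big)\lesssim1.
\end{align*}
By~\eqref{eq:kkt1}, $\norm{\hat\sigma}\lesssim s$ and $\hat\alpha=H^\dagger H\hat\alpha+(I-H^\dagger H)\Delta^\top\mu/a$.
Hence, $\norm{\hat\alpha}\lesssim\norm{H\hat\alpha}+\eps/a$.
With the definition of $r$ and~\eqref{eq:by_lemma1},~\eqref{eq:g},~\eqref{eq:Halpha}, we obtain
\begin{align*}
\norm{r}+\norm{g}&\lesssim\eps+\omega+(a+\eps)\norm{H\hat\alpha}\\
&\lesssim(a+\omega)(1+\norm{r}+\norm{g}).
\end{align*}
For small $\delta_0$, this implies $\norm{r}+\norm{g}\lesssim a+\omega$, and~\eqref{eq:by_lemma1} proves the claim.\\
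\textbf{(b). Convex constraints}\\
Part~(i).a of Appendix~A, the candidate in Part~(ii), and~\eqref{eq:first_order} do not use polyhedrality.
Now $\norm{\bar v}_W\leq\norm{v^{\mathrm s}}_W\lesssim1$ and $\norm{d}\lesssim\eps$, so the penalties of the candidate are $\lesssim\delta$.
Therefore, $\norm{\hat v}\lesssim1$ and
\begin{align}\label{eq:convex}
\norm{\hat v-\bar v}_W^2+\rho^2\lesssim\delta+\dist(\hat v,\calF(\xi)).
\end{align}
We bound the distance by the Slater point argument of~\cite{robinson1975application}.
Subtracting $T\xi+Fv^{\mathrm s}\in\calB$ from~\eqref{eq:residual} shows that $r$ lies in the fixed subspace $\calB+F\operatorname{span}\bbv$.
Hence, there exists $q\in\operatorname{span}\bbv$ with $r-Fq\in\calB$ and $\norm{q}\lesssim\norm{r}$.
In particular, $T\xi+F(\hat v+q)\in\calB$.
If $q=0$, then $\hat v\in\calF(\xi)$.
Otherwise, let $\tau=\norm{q}/(r_0+\norm{q})$ and
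\begin{align*}
v'&\coloneqq(1-\tau)(\hat v+q)+\tau v^{\mathrm s}\\
&=(1-\tau)\hat v+\tau\big(v^{\mathrm s}+r_0q/\norm{q}\big).
\end{align*}
The first expression shows $T\xi+Fv'\in\calB$, and the second shows $v'\in\bbv$ and $\norm{v'-\hat v}\lesssim\norm{q}$.
Thus, $\dist(\hat v,\calF(\xi))\lesssim\norm{r}\leq\eps+\sqrt\delta\rho$.
Inserting this into~\eqref{eq:convex} gives first $\rho\lesssim\sqrt\delta$ and then $\norm{\hat v-\bar v}\lesssim\sqrt\delta$.
\end{proof}

\end{document}
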